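# The Zero-Temperature Limit of Noisy Gradient Descent at a Fixed Step Size

Claude

*Autonomous unpublished manuscript*

## Abstract

When the minimisers of a loss form a manifold $M$, the slow motion of noisy gradient descent along $M$ is well understood in the limit of vanishing step size. That limit cannot see the edge of stability. We instead hold the step size $\eta$ fixed and let the noise vanish, allowing part of $M$ to be unstable. For almost every $\eta$ at which the set of stable minimisers is nonempty and compact, we prove that iterates started near this set converge to an explicit diffusion on it. The drift is singular at the edge of stability, which the diffusion may reach, and no gap between nonzero Hessian eigenvalues is assumed. For the Langevin algorithm, the limiting stationary density is proportional to $\det(I-\eta H/2)^{1/2}\det_+(H)^{-1/2}$ on the stable minimisers, where $H$ is the Hessian. This is a fixed-step counterpart of Hwang's theorem on Gibbs measures. For large-batch stochastic gradient descent (SGD), the result gives a rigorous stochastic analogue of the central flow near a manifold of minimisers.

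## 1 Introduction

The Langevin algorithm
$$x_{k+1}=x_k-\eta\nabla L(x_k)+\sqrt{2\eta T}\,\xi_{k+1},\qquad \xi_{k+1}\sim\mathcal N(0,I_p),\tag{1}$$
with step size $\eta$ and temperature $T$, is both a basic sampler and a basic model of noisy training. In overparametrised problems the minimisers of $L$ form a manifold $M$, and one wants to know which of them the algorithm prefers at low temperature.

The classical answer first sends $\eta$ to zero, which gives the Gibbs measure $e^{-L/T}dx$. For compact $M$, Hwang [10] showed that this measure converges as $T\to0$ to the law on $M$ with density proportional to $\det_+(H)^{-1/2}$. Here $H=\nabla^2L$, and $\det_+$ is the product of the nonzero eigenvalues. The corresponding dynamical results for SGD [15, 22] also send $\eta$ to zero.

Neural networks, however, are often trained with the largest Hessian eigenvalue $\lambda$ (the *sharpness*) close to $2/\eta$, at the *edge of stability* [6]. Cohen et al. [7] model deterministic training in this regime by a *central flow*. They observe that the usual diffusion models of SGD miss the regime, and they leave a stochastic analogue of the central flow as an open question.

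We settle this question for small noise near a manifold of minimisers. For (1), the limiting process has stationary density
$$\rho_\eta(\theta)\ \propto\ \mathbf 1\{\eta\lambda(\theta)<2\}\,\sqrt{\frac{\det\big(I-\tfrac\eta2H(\theta)\big)}{\det_+H(\theta)}},\qquad\theta\in M.\tag{2}$$

> At a fixed step size, weak noise produces a diffusion on the stable minimisers. The oscillations across $M$ exert a force that is singular at the edge of stability, and this force alone confines the diffusion.

The difficulty lies at the edge. There the motion across $M$ stops mixing and its stationary variance is infinite, so ordinary averaging fails. One must rule out bursts of oscillation that would make the limit jump, stick to the edge or acquire a boundary term. Stopping the analysis short of the edge is not enough, since the Langevin limit reaches it in finite time even in the simplest example.

**Paper contributions.** We:

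1. construct Lyapunov functions for gradient descent that remain valid on both sides of the edge, for any eigenvalue multiplicity (Theorem 4.1);
2. prove that noisy gradient descent at a fixed step size converges to a singular stochastic differential equation (SDE), and that this SDE is well posed (Theorem 5.1);
3. identify (2) as the zero-temperature law of the Langevin algorithm on the stable set (Theorem 5.2);
4. show that when the noise covariance is proportional to the Hessian, SGD follows a log-barrier gradient flow for the constraint $\eta H\preceq2I$ (Corollary 5.3).

## 2 Related work

**Noise near a manifold of minimisers.** Blanc et al. [4] identified the drift that label noise induces along $M$. Li, Wang and Arora [15] derived the limiting SDE for general noise from Katzenberger's theorem [11], and Shalova et al. [22] treated further noise injection schemes. These results require $\eta\to0$.

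The closest result at a fixed step size is due to Damian, Ma and Lee [8]. They found the regulariser $-\log\det(I-\eta H/2)$ for label noise and proved convergence to approximate stationary points, with $\eta$ below the global stability threshold. The finite-step covariance equation we use is known for quadratic losses [18]. On compact sets of strictly stable minimisers, our SDE is the one predicted by classical averaging [13]. What is new is its validity up to and on the edge, and the resulting law (2).

**The edge of stability.** Damian, Nichani and Lee [9] showed how oscillations reduce sharpness. The central flow [7] averages this effect heuristically. Berthier [3] derives it formally for a loss with a valley of minimisers plus a small perturbation; see also [24]. For SGD, Andreyev and Beneventano [2] study the edge empirically, and Liao et al. [16] derive a noise-dependent gap below $2/\eta$ for one oscillating direction.

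MacDonald et al. [19] split deterministic gradient descent into sharpness descent along $M$ and a flip bifurcation across it; see also [20]. We use their tubular neighbourhood expansion. The cubic correction in Theorem 4.1 is a version of the flip normal form [14, 19].

**Singular SDEs.** Our proofs of uniqueness and of the absence of a boundary term adapt the monotonicity and local time arguments of Cépa and Lépingle [5], with an exponential weight in the spirit of Lions and Sznitman [17].

## 3 Theoretical setting

### 3.1 Notation

We write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the Euclidean or Frobenius inner product and norm, and $H^+$ for the pseudoinverse. At $\theta\in M$, $P$ is the orthogonal projection onto $T_\theta M$ and $Q=I-P$. The gradient, Laplacian and volume of $M$ are $\nabla_M$, $\Delta_M$ and $\mathrm{vol}$.

The nearest-point projection $\pi$ onto $M$ is smooth near $M$. We write
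$$x=\theta+u,\qquad\theta=\pi(x),\quad u\perp T_\theta M.$$
For a symmetric matrix $R$, put $D^2\pi[R]=\sum_{ij}R_{ij}\partial_i\partial_j\pi$ and
$$\Gamma_\theta(R):=\nabla_M\langle H(\cdot),R\rangle(\theta)=P\sum_{ij}R_{ij}\,\partial_i\partial_j\nabla L(\theta).$$
If $\lambda$ is simple with unit eigenvector $w$, then $\Gamma(ww^\top)=\nabla_M\lambda$.

### 3.2 Problem setting

We study, for fixed $\eta>0$ and $\varepsilon\to0$, the iteration
$$x_{k+1}=x_k-\eta\nabla L(x_k)+\varepsilon b(x_k)+\sqrt\varepsilon\,\xi_{k+1}.\tag{3}$$
The field $b$ is locally Lipschitz. It can represent weight decay, a prior, or the slope of a valley as in [3].

**Assumption 3.1 (Manifold of minimisers).** $M\subset\mathbb R^p$ is a smooth embedded submanifold with $0<\dim M<p$, and $L$ is $C^\infty$ near $M$. On $M$ we have $\nabla L=0$, $H\succeq0$ and $\ker H=TM$.

Define the *stable set* and the *strictly stable set* by
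$$K=\{\theta\in M:\eta\lambda(\theta)\le2\},\qquad D=\{\theta\in M:\eta\lambda(\theta)<2\}.$$
The *edge* is $K\setminus D$.

**Assumption 3.2 (Compactness).** $K$ is nonempty and compact.

**Assumption 3.3 (Inward direction).** At each edge point $\theta$ there is $v\in T_\theta M$ such that $\langle v,\Gamma_\theta(ww^\top)\rangle<0$ for every unit top eigenvector $w$ of $H(\theta)$.

**Assumption 3.4 (Noise).** The noise is adapted to a filtration $(\mathcal F_k)$, and its law may depend on $\varepsilon$. Write $\mathbb E_k$ for expectation given $\mathcal F_k$. Whenever $x_k$ lies in a fixed neighbourhood of $K$,
$$\mathbb E_k\xi_{k+1}=0,\qquad\mathbb E_k\xi_{k+1}\xi_{k+1}^\top=\Omega(x_k),\qquad\mathbb E_k|\xi_{k+1}|^4\le C,$$
with $\Omega$ and $C$ independent of $\varepsilon$. Moreover $\Omega=\sigma\sigma^\top$ with $\sigma$ Lipschitz, and $\Omega_\perp:=Q\Omega Q$ is positive definite on the normal space at every point of $K$.

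Assumption 3.3 excludes very few step sizes, as we show in Appendix A.

**Proposition 3.5.** Under Assumption 3.1, Assumption 3.3 holds for Lebesgue-almost every $\eta>0$.

**Matrix factorisation.** Let $L(X,Y)=\frac12|XY-I|^2$ for $d\times d$ matrices, so that $M=\{(X,X^{-1})\}$. The nonzero eigenvalues of $H$ are $s_i^2+s_j^{-2}$, where the $s_i$ are the singular values of $X$. Assumptions 3.1–3.3 therefore hold for almost every $\eta\in(0,1)$. The edge contains points with $X$ a multiple of $I$, where the top eigenvalue has multiplicity $d^2$. An eigengap assumption would exclude this example for $d\ge2$.

## 4 A Lyapunov function for gradient descent about the stable set

Let $G(x)=x-\eta\nabla L(x)$ and $A=Q-\eta H$. In the coordinates $(\theta,u)$, the map $G$ is
$$\theta\mapsto\theta-\tfrac\eta2\Gamma_\theta(uu^\top)+O(|u|^3),\qquad u\mapsto A(\theta)u+O(|u|^2).\tag{4}$$
Beyond the edge, both $|u|$ and the loss can grow. A suitably modified distance to a nearby strictly stable minimiser still decreases.

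**Theorem 4.1.** Under Assumptions 3.1 and 3.2, there are $\delta,c,C,C_0>0$ and smooth functions $V_z:\mathbb R^p\to\mathbb R$, indexed by $z\in K$, such that
$$c|x-z|^2\le V_z(x)\le C|x-z|^2,\qquad|\nabla^2V_z|\le C,$$
and, whenever $\operatorname{dist}(x,K)\le\delta$,
$$V_z(G(x))\le V_z(x)-\big(2-\eta\lambda(z)-C_0V_z(x)\big)|u|^2.\tag{5}$$

*Outline of proof.* Start from $|\theta-z|^2+2|(\eta H)^+u|^2$. By (4), growth of the second term is compensated by motion of $\theta$ towards $z$. The remaining cubic error almost changes sign at each step, so it can be absorbed into $V_z$. Appendix B gives the full proof. ∎

The sharpness in (5) is evaluated at the comparison point $z$. The inequality therefore remains useful when $\theta$ itself is unstable.

## 5 Convergence theorems

Assumptions 3.1–3.4 are in force throughout this section.

### 5.1 General noise

For $\theta\in D$, let $\Sigma(\theta)=\sum_{j\ge0}A^j\Omega_\perp A^j$. This is the unique solution of
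$$\Sigma-A\Sigma A=\Omega_\perp.\tag{6}$$
Its trace is of order $(2-\eta\lambda)^{-1}$. Put $\beta=Pb+\frac12D^2\pi[\Omega]$ and consider the Itô equation
$$d\theta_t=P\sigma(\theta_t)\,dW_t+\beta(\theta_t)\,dt-\frac\eta2\,\Gamma_{\theta_t}\big(\Sigma(\theta_t)\big)\,dt.\tag{7}$$
By a *solution* we mean a continuous, adapted, $K$-valued process satisfying (7) for some Brownian motion $W$, with
$$\int_0^t\frac{ds}{2-\eta\lambda(\theta_s)}<\infty\quad\text{for all }t,\text{ almost surely.}\tag{8}$$

**Theorem 5.1.** For every $\theta_0\in K$, equation (7) has a solution, which is pathwise unique and unique in law. If the initial points of (3) converge to $\theta_0$ as $\varepsilon\to0$, then
$$\Big(x_{\lfloor t/\varepsilon\rfloor},\ \sum_{k<\lfloor t/\varepsilon\rfloor}u_ku_k^\top\Big)_{t\ge0}\ \Longrightarrow\ \Big(\theta_t,\ \int_0^t\Sigma(\theta_s)\,ds\Big)_{t\ge0}$$
in the Skorokhod topology.

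The proof occupies Appendices C and D. It also shows that, on bounded intervals of $t$, all the $u_k$ are defined with probability tending to one.

Two formal limits relate (7) to earlier models. As $\eta\to0$, the matrix $\eta\Sigma$ tends to the solution of $HX+XH=\Omega_\perp$ on the normal space, which gives the SDE of [15]. When $\Omega=0$, equation (6) says that $\Sigma$ is supported on $\ker(2I-\eta H)$, which is the complementarity condition of the central flow [7].

### 5.2 Isotropic noise

We allow a smooth prior $e^{-h}$ by adding $-\eta T\nabla h(x_k)$ to (1). This is (3) with $\varepsilon=2\eta T$, $b=-\frac12\nabla h$ and $\Omega=I$. Let $\mu_\eta$ be the probability measure proportional to $e^{-h}\rho_\eta\,d\mathrm{vol}$, with $\rho_\eta$ as in (2). The following is proved in Appendix E.

**Theorem 5.2.** Suppose that $D$ is connected.

(a) The measure $\mu_\eta$ is the unique invariant probability measure of (7).

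(b) Let $\nu_T$ be stationary laws of the Langevin algorithm. The restriction to $K$ of any vague limit point of $\nu_T$, as $T\to0$, is a multiple of $\mu_\eta$.

(c) Fix $\theta_*\in K$ and a sufficiently small $\delta>0$. Restart the algorithm at $\theta_*$ whenever a step would take it further than $\delta$ from $K$. The stationary law of this chain converges weakly to $\mu_\eta$ as $T\to0$.

Under global stability, no restart is needed. Suppose that $h=0$, $L\ge0$ and $\nabla L$ is $\ell$-Lipschitz with $\eta\ell<2$. Suppose also that $|\nabla L|$ is bounded away from zero outside each neighbourhood of $M=K$. The descent lemma gives $\limsup_n\frac1n\sum_{k<n}\mathbb E|\nabla L(x_k)|^2\le CT$ from every starting point. By the reverse Fatou lemma, $\int\min(1,|\nabla L|^2)\,d\nu_T\le CT$. Hence $\nu_T$ concentrates on $K$, and (b) gives $\nu_T\Rightarrow\mu_\eta$.

As an example, take $L(x,y)=\frac12(xy-1)^2$, $h=0$, $\eta<1$ and $M=\{(e^a,e^{-a}):a\in\mathbb R\}$. Then $\lambda=2\cosh2a$ and $d\mathrm{vol}=\sqrt\lambda\,da$, so
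$$\mu_\eta(da)\ \propto\ (1-\eta\cosh2a)_+^{1/2}\,da.$$
Hwang's formula would give the improper measure $da$. Since $1/\rho_\eta$ is integrable at the two edge points, Feller's test shows that the diffusion reaches the edge in finite time.

### 5.3 Hessian-aligned noise

Consider SGD on $L+h/B$ with independent batches of size $B$. This is (3) with $\varepsilon=1/B$, $b=-\eta\nabla h$, and $\Omega$ equal to $\eta^2$ times the covariance of a single-sample gradient. In well-specified least squares regression with label variance $s^2>0$, that covariance equals $s^2H$ on $M$.

**Corollary 5.3.** Suppose that $b=-\eta\nabla h$ and $\Omega=\eta^2s^2H$ on $M$. Then the limit in Theorem 5.1 is deterministic, lies in $D$ for all $t>0$, and solves
$$\dot\theta=-\eta\nabla_M\Big(h-\frac{s^2}2\log\det\big(I-\tfrac\eta2H\big)\Big).$$

Thus the regulariser of [8] governs the whole limiting trajectory, even when $\eta$ is unstable on part of $M$. The proof is in Appendix E.

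## 6 Limitations, discussion and conclusion

**Small noise.** Our answer to the question in [7] concerns small noise near a manifold of minimisers. It does not cover early training, or a fixed small batch size, for which multiplicative noise changes the stability threshold itself.

**Global behaviour.** At large step sizes, gradient descent may have other attractors, such as periodic orbits. Theorem 5.2(b) determines the shape of the stationary law on $K$. It does not determine how much mass $K$ receives.

**Rates and exceptional step sizes.** The proof uses compactness and gives no rate in $\varepsilon$. It also omits the null set of step sizes in Proposition 3.5, which includes $\eta=2/\min_M\lambda$. Different scalings may appear there.

## References

1. D. Aldous. Stopping times and tightness. *Ann. Probab.*, 1978.
2. A. Andreyev and P. Beneventano. Edge of stochastic stability: revisiting the edge of stability for SGD. Preprint, 2024.
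3. R. Berthier. The multiple timescales of gradient descent on the edge of stability: a perturbative derivation of the central flow. arXiv:2609.01034.
4. G. Blanc, N. Gupta, G. Valiant and P. Valiant. Implicit regularization for deep neural networks driven by an Ornstein–Uhlenbeck like process. *COLT*, 2020.
5. E. Cépa and D. Lépingle. Diffusing particles with electrostatic repulsion. *Probab. Theory Related Fields*, 1997.
6. J. Cohen, S. Kaur, Y. Li, J. Z. Kolter and A. Talwalkar. Gradient descent on neural networks typically occurs at the edge of stability. *ICLR*, 2021.
7. J. Cohen, A. Damian, A. Talwalkar, J. Z. Kolter and J. D. Lee. Understanding optimization in deep learning with central flows. *ICLR*, 2025. arXiv:2410.24206.
8. A. Damian, T. Ma and J. D. Lee. Label noise SGD provably prefers flat global minimizers. *NeurIPS*, 2021.
9. A. Damian, E. Nichani and J. D. Lee. Self-stabilization: the implicit bias of gradient descent at the edge of stability. *ICLR*, 2023.
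10. C.-R. Hwang. Laplace's method revisited: weak convergence of probability measures. *Ann. Probab.*, 1980.
11. G. S. Katzenberger. Solutions of a stochastic differential equation forced onto a manifold by a large drift. *Ann. Probab.*, 1991.
12. T. G. Kurtz. The Yamada–Watanabe–Engelbert theorem for general stochastic equations and inequalities. *Electron. J. Probab.*, 2007.
13. H. J. Kushner. *Approximation and Weak Convergence Methods for Random Processes*. MIT Press, 1984.
14. Y. A. Kuznetsov. *Elements of Applied Bifurcation Theory*. Springer.
15. Z. Li, T. Wang and S. Arora. What happens after SGD reaches zero loss? A mathematical framework. *ICLR*, 2022.
16. F. Liao, A. Kolomvaki and A. Kyrillidis. SGD at the edge of stability: the stochastic sharpness gap. Preprint, 2026.
17. P.-L. Lions and A.-S. Sznitman. Stochastic differential equations with reflecting boundary conditions. *Comm. Pure Appl. Math.*, 1984.
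18. K. Liu, L. Ziyin and M. Ueda. Noise and fluctuation of finite learning rate stochastic gradient descent. *ICML*, 2021.
19. L. E. MacDonald, H. Min, L. Palma, S. Tarmoun, Z. Xu and R. Vidal. Convergence rates for gradient descent on the edge of stability for overparametrised least squares. *NeurIPS*, 2025. arXiv:2510.17506.
20. L. E. MacDonald and R. Vidal. Dynamics of gradient descent with large step size near a manifold of flat minima. arXiv:2607.08380.
21. D. Revuz and M. Yor. *Continuous Martingales and Brownian Motion*, 3rd edition. Springer, 1999.
22. A. Shalova, A. Schlichting and M. Peletier. Singular-limit analysis of gradient descent with noise injection. Preprint, 2024.
23. D. Trevisan. Well-posedness of multidimensional diffusion processes with weakly differentiable coefficients. *Electron. J. Probab.*, 2016.
24. Averaging principles for central flows at the edge of stability. arXiv:2612.30515.

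## Appendix A. Geometry of the stable set

**Proof of Proposition 3.5.** Suppose that Assumption 3.3 fails at $\theta$. The set
$$\{\Gamma_\theta(R):R\succeq0,\ \operatorname{tr}R=1,\ HR=\lambda R\}$$
is compact and convex. It contains zero, since otherwise a separating vector would be an inward direction. Choose such an $R$ with $\Gamma_\theta(R)=0$.

Consider the smooth function $(\theta,X)\mapsto\operatorname{tr}(X^\top H(\theta)X)$ on $M\times\{X\in\mathbb R^{p\times p}:|X|=1\}$. At $(\theta,R^{1/2})$, its gradient in $\theta$ is $\Gamma_\theta(R)=0$. Its Euclidean gradient in $X$ is $2\lambda X$, which is normal to the sphere. Thus $2/\eta=\lambda(\theta)$ is a critical value, and Sard's theorem finishes the proof. ∎

**Conventions.** From here to the end of Appendix D we take $\eta=1$, by replacing $L$ with $\eta L$. Fix a compact neighbourhood $M_0$ of $K$ in $M$ and $\mu\in(0,1)$ such that $H\succeq\mu Q$ and $\Omega_\perp\succeq\mu Q$ on $M_0$. Put $K_r=\{\theta\in M:\lambda(\theta)\le2-r\}$. Constants may depend on the problem and the time horizon, but not on $\varepsilon$, $k$, $z$, $r$ or the parameter $\kappa$ below.

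**Lemma A.1.**

(i) For small $r>0$ and all $\theta\in K$, $\operatorname{dist}(\theta,K_r)\le Cr$.

(ii) $\int_D(2-\lambda)^{-1/2}\,d\mathrm{vol}<\infty$.

(iii) For $\theta,z\in M_0$ and symmetric $R$,
$$\langle\theta-z,\Gamma_\theta(R)\rangle=\langle H(\theta)-H(z),R\rangle+O(|\theta-z|^2|R|).$$

(iv) On $D$, $c/(2-\lambda)\le\operatorname{tr}\Sigma\le C/(2-\lambda)$.

*Proof.* At an edge point, choose coordinates whose first direction is the vector $v$ of Assumption 3.3. Limits of unit top eigenvectors are top eigenvectors. Hence, on a small coordinate box, $\langle w,\partial_1H\,w\rangle\le-c$ for every unit top eigenvector $w$. By Danskin's formula, $\lambda$ decreases at rate at least $c$ along the first coordinate. Moving by $r/c$ in that coordinate gives (i) locally, and Fubini's theorem gives (ii) locally. Compactness gives both globally.

For (iii), use $|Q(\theta)(\theta-z)|\le C|\theta-z|^2$ and Taylor's theorem for $H$.

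For (iv), test (6) on a unit top eigenvector $w$ to get $\lambda(2-\lambda)\langle w,\Sigma w\rangle\ge\mu$. The upper bound follows from the series for $\Sigma$ and $\|A\|_{\rm op}\le\max(1-\mu,\lambda-1)$. ∎

## Appendix B. Expansions and the Lyapunov function

Multiply $\pi$ and $H$ by a cutoff equal to one near $K$, so that they become smooth, compactly supported maps on $\mathbb R^p$. Then $\theta=\pi(x)$ and $u=x-\pi(x)$ are globally defined and Lipschitz. Let $U=\{x:\operatorname{dist}(x,K)\le\delta\}$. We take $\delta$ small enough that the cutoff has no effect on $U\cup G(U)$ or on its projection, and that this projection lies in $M_0$.

**Lemma B.1.** Let $x_k\in U$. Write $u=u_k$, $\xi=\xi_{k+1}$ and $s_k=|u|+\sqrt\varepsilon(1+|\xi|)$. Then $|u_{k+1}|+|\theta_{k+1}-\theta_k|\le Cs_k$. With all coefficients evaluated at $\theta_k$,
$$\theta_{k+1}-\theta_k=\sqrt\varepsilon P\xi+\varepsilon Pb-\tfrac12\Gamma(uu^\top)+\tfrac\varepsilon2D^2\pi[\xi,\xi]+\sqrt\varepsilon D^2\pi[Au,\xi]+O(s_k^3),\tag{9}$$
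$$u_{k+1}u_{k+1}^\top=(Au+\sqrt\varepsilon Q\xi)(Au+\sqrt\varepsilon Q\xi)^\top+O(s_k^3).\tag{10}$$
The expansion (4) holds uniformly on $U$.

*Proof.* Expanding $\nabla L$ at $\theta_k$ gives $x_{k+1}=\theta_k+w$, where
$$w=Au+\sqrt\varepsilon\xi+\varepsilon b-\tfrac12D^2\nabla L[u,u]+O(|u|^3+\varepsilon|u|).$$
Thus $|w|\le Cs_k$, which proves the first claim.

Next,
$$\pi(\theta_k+w)=\theta_k+Pw+\tfrac12D^2\pi[w,w]+O(|w|^3).$$
Since $\pi$ is constant along normal fibres, $D^2\pi[Au,Au]=0$. This gives (9).

It also shows that $u_{k+1}-Au-\sqrt\varepsilon Q\xi$ is both $O(s_k^2)$ and $O(s_k)$, which gives (10). Setting $\varepsilon=0$ gives (4). ∎

**Proof of Theorem 4.1.** Let $E(x)=2|H(\theta)^+u|^2$. This is smooth near $K$, because $H$ has constant rank on $M$. Taylor expansion in $u$ and (4) give
$$E(G(x))=2|H^+Au|^2+q_\theta(u)+O(|u|^4),$$
where $q_\theta$ is a cubic form depending smoothly on $\theta$. Extend it to $\mathbb R^p$ by composing with $Q$. Near $K$, define
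$$V_z(x)=|\theta-z|^2+E(x)+\tfrac12q_\theta(u).$$
For small $|u|$ this is comparable to $|\theta-z|^2+|u|^2$, and hence to $|x-z|^2$. Interpolate it with $|x-z|^2$ using a fixed cutoff, and shrink $\delta$ so that it is unchanged on $U\cup G(U)$. The global bounds follow.

Let $(\theta',u')$ be the coordinates of $G(x)$. Put $d=|\theta-z|$ and $f=(2I-H)u$, so that $Au=-u+f$. Since $q_\theta$ is odd,
$$q_{\theta'}(u')=q_\theta(Au)+O(|u|^4)=-q_\theta(u)+O(|f||u|^2+|u|^4).$$
The terms $q_\theta(u)$ therefore cancel in $V_z(G(x))-V_z(x)$.

By (4) and Lemma A.1(iii),
$$|\theta'-z|^2-d^2=\langle u,(H(z)-2I)u\rangle+\langle u,(2I-H)u\rangle+O\big((d^2+|u|^2)|u|^2\big).$$
The first term is at most $-(2-\lambda(z))|u|^2$. For each nonzero eigenvalue $a$ of $H=H(\theta)$,
$$(2-a)+\frac{2\big((1-a)^2-1\big)}{a^2}=-\frac{(2-a)^2}a.$$
Hence
$$\langle u,(2I-H)u\rangle+2|H^+Au|^2-2|H^+u|^2\le-c|f|^2.$$
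Collecting terms,
$$V_z(G(x))-V_z(x)\le-(2-\lambda(z))|u|^2-c|f|^2+C|f||u|^2+C(d^2+|u|^2)|u|^2.$$
Young's inequality gives $-c|f|^2+C|f||u|^2\le C'|u|^4$, and (5) follows. ∎

## Appendix C. Confinement and tightness

Fix a horizon $t_*$. Let $n=\lfloor t_*/\varepsilon\rfloor$ and $\tau=\min\{k:x_k\notin U\}$.

Suppose that $k<\tau$, that $z\in K_r$ is $\mathcal F_k$-measurable, and that $V_z(x_k)\le r/(2C_0)$. Theorem 4.1 and Taylor expansion about $G(x_k)$ give
$$V_z(x_{k+1})\le V_z(x_k)-\tfrac r2|u_k|^2+\zeta_{k+1},\tag{11}$$
where
$$\zeta_{k+1}=\sqrt\varepsilon\,\langle\nabla V_z(G(x_k)),\xi_{k+1}\rangle+C\varepsilon(1+|\xi_{k+1}|^2).$$
The gradient here is bounded and $\mathcal F_k$-measurable.

Put $\Phi_r=\min_{z\in K_r}V_z$. By Lemma A.1(i),
$$c\operatorname{dist}(x,K)^2\le\Phi_r(x)\le C_1\big(r^2+\operatorname{dist}(x,K)^2\big).\tag{12}$$
Choosing a minimising $z$ measurably at each step shows that (11) also holds for $\Phi_r$, provided $\Phi_r(x_k)\le r/(2C_0)$. Fix a small $r_0$ with $2C_1r_0^2\le r_0/(2C_0)$, and shrink $\delta$ so that $\delta\le r_0$.

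**Lemma C.1.** Uniformly in $x_0\in U$,
$$\mathbb E\sum_{k<n\wedge\tau}|u_k|^2\le C,\tag{13}$$
and for every $a>0$,
$$\varepsilon\,\mathbb E\,\#\{k<n\wedge\tau:\operatorname{dist}(x_k,K)\ge a\}\to0.\tag{14}$$

*Proof.* Inequality (11) holds for $\Phi_{r_0}$ throughout $U$. Summing it gives (13) and $\mathbb E\Phi_{r_0}(x_{n\wedge\tau})\le C$. By (12), $\mathbb E|u_{n\wedge\tau}|^2\le C$ as well.

For (14), we measure the energy that the noise puts into unstable directions. Let $X(\theta)=(H(\theta)-2I)_+$ be the positive part, which is bounded and Lipschitz. Put
$$e_k=\langle u_k,X(\theta_k)u_k\rangle,\qquad m_k=|u_k|^2+\varepsilon.$$
The matrices $A$ and $X$ commute, and $A^2\succeq I$ on the range of $X$. So $AXA\succeq X$. For $k<\tau$, Lemma B.1 and $\Omega_\perp\succeq\mu Q$ then give
$$\mathbb E_ke_{k+1}\ge e_k+\mu\varepsilon(\lambda(\theta_k)-2)_+-Cm_k^{3/2}.\tag{15}$$

We do not yet know that $\sum m_k^{3/2}$ is small, so we introduce a weight. For $\kappa\in(0,\frac12)$ let $w_k=(\varepsilon/m_k)^\kappa\le1$. Lemma B.1 gives
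$$0\le e_{k+1}\le Cm_{k+1}\le C'm_k(1+|\xi_{k+1}|^2).$$
Using $e^{-y}\ge1-y$, we obtain $w_{k+1}\ge w_k\big(1-\kappa\log(C(1+|\xi_{k+1}|^2))\big)$. The fourth moment bound now yields
$$\mathbb E_k[w_{k+1}e_{k+1}]\ge w_k\mathbb E_ke_{k+1}-C\kappa m_k.$$
We also have
$$w_km_k^{3/2}\le C\varepsilon^\kappa m_k,\qquad\varepsilon(1-w_k)\le\kappa\varepsilon\log(m_k/\varepsilon)\le\kappa m_k.$$
Combining these estimates with (15),
$$\mathbb E_k[w_{k+1}e_{k+1}]-w_ke_k\ge\mu\varepsilon(\lambda(\theta_k)-2)_+-C(\kappa+\varepsilon^\kappa)m_k.$$

Sum over $k<n\wedge\tau$. The terminal term has expectation at most $C\varepsilon^\kappa\mathbb Em_{n\wedge\tau}^{1-\kappa}\le C\varepsilon^\kappa$. By (13),
$$\varepsilon\,\mathbb E\sum_{k<n\wedge\tau}\big[(\lambda(\theta_k)-2)_++|u_k|^2\big]\le C(\kappa+\varepsilon^\kappa).$$
Let $\varepsilon\to0$ and then $\kappa\to0$. The expression in brackets is a continuous function of $x_k$ on the compact set $U$, and it vanishes exactly on $K$. This proves (14). ∎

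From now on, assume that $x_0\to\theta_0\in K$.

**Lemma C.2.** $\max_{k\le n}\operatorname{dist}(x_k,K)\to0$ in probability. In particular, $\mathbb P(\tau\le n)\to0$.

*Proof.* Let $a=2C_1r^2$, and let $\tau_r$ be the first $k$ with $\Phi_r(x_k)>2a$. For small fixed $r$, (12) gives $\tau_r\le\tau$, and (11) holds for $\Phi_r$ before $\tau_r$. Moreover, $\Phi_r(x)>a$ implies $\operatorname{dist}(x,K)>r$. For small $\varepsilon$ we have $\Phi_r(x_0)\le a$.

If $\tau_r\le n$, sum (11) from the last time before $\tau_r$ at which $\Phi_r\le a$. This gives
$$a\le\max_{k<n\wedge\tau}|\zeta_{k+1}|+2\max_{m\le n\wedge\tau}\Big|\sum_{k<m}\mathbf 1\{\operatorname{dist}(x_k,K)>r\}\,\zeta_{k+1}\Big|.$$
The first term tends to zero in probability, because
$$\mathbb P\Big(\max_{k<n\wedge\tau}\sqrt\varepsilon|\xi_{k+1}|>y\Big)\le C\varepsilon/y^4.\tag{16}$$
The second term also tends to zero, by (14), using Doob's inequality for its martingale part and Markov's inequality for the rest. Hence $\mathbb P(\tau_r\le n)\to0$.

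On the complementary event, (12) bounds the distance to $K$ by $Cr$. Since $r$ can be arbitrarily small, the claim follows. ∎

With $m(t)=\lfloor t/\varepsilon\rfloor\wedge\tau$, define
$$x^\varepsilon_t=x_{m(t)},\qquad\Lambda^\varepsilon_t=\sum_{k<m(t)}u_ku_k^\top,\qquad N^\varepsilon_t=\sqrt\varepsilon\sum_{k<m(t)}P(\theta_k)\xi_{k+1}.$$

**Lemma C.3.** The triples $(x^\varepsilon,\Lambda^\varepsilon,N^\varepsilon)$ are tight, and their limit points are continuous.

*Proof.* The processes are tight at each fixed time. By Aldous's criterion [1], it suffices to show that their increments over vanishing intervals after bounded stopping times tend to zero in probability. For $N^\varepsilon$ this follows from the variance bound.

Let $j\le n$ be a stopping time and fix a small $r$. By Lemma C.2, we may restrict to the $\mathcal F_j$-event that $j<\tau$ and $\operatorname{dist}(x_j,K)\le r$. Choose $z\in K_r$ with $V_z(x_j)\le2C_1r^2$. Let $j'$ be the earliest of $\tau$, $j+\lfloor r^2/\varepsilon\rfloor$, and the first time after $j$ at which $V_z>r/(2C_0)$. By (11),
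$$\mathbb E_j\Big[V_z(x_{j'})+\frac r2\sum_{j\le k<j'}|u_k|^2\Big]\le Cr^2.$$
Outside an event of probability $C\sqrt r$, therefore, $V_z$ does not exceed $r/(2C_0)$ and the sum is at most $\sqrt r$. In that case $x^\varepsilon$ and $\Lambda^\varepsilon$ move by at most $C\sqrt r$ during these $\lfloor r^2/\varepsilon\rfloor$ steps. Letting $r\to0$ verifies the criterion.

The largest jump tends to zero by Lemmas B.1 and C.2 and (16), so the limits are continuous. ∎

## Appendix D. The limiting equation

Let $(\theta,\Lambda,N)$ be a limit point. Then $\theta$ is $K$-valued and $\Lambda$ has positive semidefinite increments.

**Lemma D.1.** On a possibly enlarged probability space, $N=\int P\sigma(\theta)\,dW$ for a Brownian motion $W$, and
$$d\theta=dN+\beta(\theta)\,dt-\tfrac12\Gamma_\theta(d\Lambda),\tag{17}$$
$$d\Lambda-A(\theta)\,d\Lambda\,A(\theta)=\Omega_\perp(\theta)\,dt.\tag{18}$$

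*Proof.* Sum (9) and (10) over $k<m(t)$. The following errors vanish in probability, uniformly for $t\le t_*$.

- The remainders total at most $C\max_ks_k\sum_ks_k^2$. This tends to zero by (13), (16) and Lemma C.2.
- The terms bilinear in $u_k$ and $\sqrt\varepsilon\xi_{k+1}$ form martingales of variance $O(\varepsilon)$, by (13).
- Replacing $\varepsilon\xi_{k+1}\xi_{k+1}^\top$ by $\varepsilon\Omega(x_k)$ costs a martingale of variance $O(\varepsilon)$.
- Replacing $\Omega(x_k)$ by $\Omega(\theta_k)$, and $\sum u_{k+1}u_{k+1}^\top$ by $\Lambda^\varepsilon$, costs $o(1)$ by Lemma C.2.

In a Skorokhod representation the processes converge locally uniformly, and the total variation of $\Lambda^\varepsilon$ is bounded by its trace. The Stieltjes sums therefore converge, which gives (17) and (18).

Both $N^\varepsilon$ and
$$N^\varepsilon_t(N^\varepsilon_t)^\top-\varepsilon\sum_{k<m(t)}P(\theta_k)\Omega(x_k)P(\theta_k)$$
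are martingales. They are bounded in $L^2$ on bounded intervals, by Burkholder's inequality and the fourth moment bound. By uniform integrability, $N$ is a martingale for the filtration of $(\theta,\Lambda,N)$, with bracket $\int P\Omega P\,dt$. The martingale representation theorem supplies $W$. ∎

**Lemma D.2.** Condition (8) holds, and $d\Lambda=\Sigma(\theta)\,dt$.

*Proof.* Pathwise, decompose $d\Lambda=\Lambda'_t\,dt+R_t\,d\nu(t)$, where $\nu$ is singular with respect to Lebesgue measure, $R_t\succeq0$ and $\operatorname{tr}R_t=1$.

*The absolutely continuous part.* By (18), $\Lambda'-A\Lambda'A=\Omega_\perp$ for almost every $t$. At an edge point there is a unit normal vector $w$ with $Aw=-w$, and testing on it would give $0=\langle w,\Omega_\perp w\rangle>0$. Hence $\theta_t\in D$ and $\Lambda'_t=\Sigma(\theta_t)$ for almost every $t$. Since $\operatorname{tr}\Lambda_t<\infty$, Lemma A.1(iv) gives (8).

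*The support of the singular part.* For $\nu$-almost every $t$, (18) gives $R=ARA$, and so $R=A^{2j}RA^{2j}$ for all $j$. The spectrum of $A$ lies in $[-1,1-\mu]$. Letting $j\to\infty$ shows that $R_t$ is supported on $\ker(2I-H(\theta_t))$. In particular, $\theta_t$ is on the edge for $\nu$-almost every $t$.

*A local time identity.* Let $y$ be a smooth function on $M$ with $y\ge2-\lambda$ on $K$. Then $Y=y(\theta)$ is a nonnegative continuous semimartingale with $d\langle Y\rangle\le C\,dt$. Let $B$ be its finite variation part and $\mathcal L^a_t$ its local times. By [21, Chapter VI, §1], these may be taken right-continuous in $a$, they satisfy the occupation formula, and $\mathcal L^0_t=2\int_0^t\mathbf 1\{Y=0\}\,dB$. By (8),
$$\int_0^\infty\frac{\mathcal L^a_t}a\,da=\int_0^t\frac{\mathbf 1\{Y>0\}}Y\,d\langle Y\rangle<\infty.$$
Right-continuity forces $\mathcal L^0\equiv0$, so the measure $\mathbf 1\{Y=0\}\,dB$ vanishes. Taking its singular part, and using (17) and Itô's formula, we get
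$$\mathbf 1\{y(\theta_t)=0\}\,\langle\nabla_My(\theta_t),\Gamma_{\theta_t}(R_t)\rangle=0\quad\text{for }\nu\text{-almost every }t.\tag{19}$$

*The singular part vanishes.* Take an edge point at which the eigenvalue $2$ has multiplicity $m$. Nearby, the top $m$ eigenvalues are separated from the others, which stay below $2$. Their invariant subspace thus has a smooth orthonormal frame $w_1,\dots,w_m$. Let $Z$ be the set of edge points of multiplicity $m$ in a smaller neighbourhood. For each $m$, the Lindelöf property shows that countably many such sets cover all edge points of that multiplicity.

For a unit vector $a\in\mathbb R^m$, put $w=\sum a_iw_i$ and $y=2-\langle w,Hw\rangle$. Interpolate $y$ with the constant $2$ outside the smaller neighbourhood. Then $y\ge2-\lambda$ on $K$.

On $Z$ we have $Hw=2w$, so $y=0$. Since $|w|\equiv1$, we also have $\nabla_My=-\Gamma(ww^\top)$ there. Apply (19) to a countable dense set of vectors $a$. For $\nu$-almost every $t$ with $\theta_t\in Z$, we obtain
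$$\langle\Gamma(ww^\top),\Gamma(R_t)\rangle=0\quad\text{for all }w\in\ker(2I-H(\theta_t)).$$
The matrix $R_t$ is a convex combination of such matrices $ww^\top$ with $|w|=1$. Hence $\Gamma(R_t)=0$, which contradicts Assumption 3.3. It follows that $\nu\{t:\theta_t\in Z\}=0$ for each $Z$, and so $\nu=0$. ∎

Every limit point thus solves (7). Uniqueness rests on a one-sided Lipschitz estimate for the singular drift.

**Lemma D.3.** For $\theta,\theta'\in D$, let $d=|\theta'-\theta|$ and $g=\min\{1,2-\lambda(\theta),2-\lambda(\theta')\}$. Then
$$\big\langle\theta'-\theta,\ \Gamma_{\theta'}(\Sigma(\theta'))-\Gamma_\theta(\Sigma(\theta))\big\rangle\ge-Cd^2/g.$$

*Proof.* Primes denote evaluation at $\theta'$. By Lemma A.1(iii) and (iv), the left side equals $\langle H'-H,\Sigma'-\Sigma\rangle+O(d^2/g)$.

Since $\Sigma=Q\Sigma Q$ and $Q(Q'-Q)Q=-Q(Q'-Q)^2Q$, we have $\langle Q'-Q,\Sigma\rangle=O(d^2/g)$. The same holds for $\Sigma'$. As $H=Q-A$, it remains to prove
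$$\langle A'-A,\Sigma'-\Sigma\rangle\le Cd^2/g.\tag{20}$$

Interpolate $A$ and $\Omega_\perp$ linearly between their values at $\theta$ and $\theta'$, and let $\Sigma\succeq0$ solve (6) along this path. A dot denotes the derivative along the path. The spectrum of $A$ stays in $[g-1,1-\mu]$. Put
$$J=(I-A)^{-1},\qquad S=2J-I\succeq\tfrac g2I,\qquad B=2J\Omega_\perp J\succeq0,$$
and let $\mathcal TX=SX+XS$, which is a self-adjoint operator on symmetric matrices. The identity
$$2(\Sigma-A\Sigma A)=(I+A)\Sigma(I-A)+(I-A)\Sigma(I+A)$$
turns (6) into $\mathcal T\Sigma=B$. Taking traces gives $\operatorname{tr}\Sigma\le C/g$.

Write $\Delta=\dot S$. Then $|\Delta|+|\dot B|\le Cd$, and
$$\mathcal T\dot\Sigma=\dot B-\Delta\Sigma-\Sigma\Delta,\qquad\dot A=2(I+S)^{-1}\Delta(I+S)^{-1}.$$
In an eigenbasis of $S$, with eigenvalues $s_i$, define
$$Z_{ij}=\frac{\Delta_{ij}}{s_i+s_j},\qquad X_{ij}=\frac{(s_i+s_j+s_is_j)\,\Delta_{ij}}{(s_i+s_j)(1+s_i)(1+s_j)}.$$
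Then $\dot A=2\mathcal T(Z-X)$, $|Z|\le|\Delta|/g$ and $|X|\le|\Delta|$. Therefore
$$\langle\dot A,\dot\Sigma\rangle=2\langle Z-X,\dot B-\Delta\Sigma-\Sigma\Delta\rangle=-2\langle Z\Delta+\Delta Z,\Sigma\rangle+O(d^2/g).$$
Finally, $\Delta=SZ+ZS$ gives
$$\langle Z\Delta+\Delta Z,\Sigma\rangle=\langle\mathcal T(Z^2)+2ZSZ,\Sigma\rangle=\langle Z^2,B\rangle+2\langle ZSZ,\Sigma\rangle\ge0.$$
So $\langle\dot A,\dot\Sigma\rangle\le Cd^2/g$. Since $\dot A=A'-A$ is constant, integration along the path proves (20). ∎

**Proof of Theorem 5.1.** Let $\theta$ and $\theta'$ be solutions with the same initial point and the same Brownian motion. Define $g_t$ as in Lemma D.3. By (8), $\int_0^tds/g_s<\infty$. The coefficients $P\sigma$ and $\beta$ are Lipschitz on $K$. By Itô's formula and Lemma D.3, for large $C$ the process
$$\exp\Big(-C\int_0^t\frac{ds}{g_s}\Big)\,|\theta_t-\theta'_t|^2$$
is a nonnegative local supermartingale starting at zero. It therefore vanishes, which proves pathwise uniqueness.

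The Yamada–Watanabe theorem states that pathwise uniqueness implies uniqueness in law. It applies with constraints on paths such as (8) [12].

Lemmas C.3, D.1 and D.2, applied with Gaussian noise, give existence. For general noise they show that all limit points of $(x^\varepsilon,\Lambda^\varepsilon)$ have the stated law. Lemma C.2 removes the stopping at $\tau$. ∎

As usual, uniqueness in law makes the solution a Markov process. Write $\mathsf P_t$ for its semigroup. For bounded continuous $f$, Theorem 5.1 gives
$$\mathbb E_{x_0}f(x_{\lfloor t/\varepsilon\rfloor})\to\mathsf P_tf(\theta_0)\quad\text{whenever }\varepsilon\to0\text{ and }x_0\to\theta_0\in K.\tag{21}$$
A diagonal argument then shows that $\mathsf P_tf$ is continuous on $K$.

## Appendix E. Stationary laws and the barrier flow

We restore $\eta$. Differentiating $HP=0$ and $P^2=P$ along $M$ gives $P\,dH\,P=0$ and $P\,dP\,P=Q\,dP\,Q=0$. Since $\det_+H=\det(H+P)$, it follows that on $D$
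$$\nabla_M\log{\det}_+H=\Gamma(H^+),\qquad\nabla_M\log\det\big(I-\tfrac\eta2H\big)=-\eta\,\Gamma\big(Q(2I-\eta H)^{-1}\big).\tag{22}$$

**Proof of Theorem 5.2.** *(a) Invariance.* Let $\rho=e^{-h}\rho_\eta$. For $\Omega=I$, equation (6) gives
$$\Sigma=(2\eta H-\eta^2H^2)^+=\frac1{2\eta}\big(H^++\eta Q(2I-\eta H)^{-1}\big).$$
By (22), $Pb-\frac\eta2\Gamma(\Sigma)=\frac12\nabla_M\log\rho$. For smooth $f$ on $\mathbb R^p$, we have on $M$
$$\langle\nabla^2f,P\rangle+\langle\nabla f,D^2\pi[I]\rangle=\Delta(f\circ\pi)=\Delta_Mf.$$
The generator of (7) on $D$ is therefore
$$\mathcal Gf=\frac1{2\rho}\operatorname{div}_M(\rho\nabla_Mf).$$

Since $\rho\le C(2-\eta\lambda)^{1/2}$, Lemma A.1(ii) gives
$$\int_D\frac\rho{2-\eta\lambda}\,d\mathrm{vol}<\infty.\tag{23}$$
By Lemma A.1(iv), the drift of (7) is $\mu_\eta$-integrable and $\nabla_M\rho$ is integrable on $D$.

Let $\chi$ be smooth, equal to zero on $[0,1]$ and to one on $[2,\infty)$. As $\rho$ tends to zero at the edge, $\rho_j=\rho\,\chi(j\rho)$ has compact support in $D$. Hence $\int\operatorname{div}_M(\rho_j\nabla_Mf)\,d\mathrm{vol}=0$. Since $|\nabla_M\rho_j|\le C|\nabla_M\rho|$, dominated convergence gives $\int\mathcal Gf\,d\mu_\eta=0$.

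We now use the superposition principle [23, Theorem 2.5]. It concerns a weakly continuous curve of probability measures on $\mathbb R^p$ that solves a Fokker–Planck equation whose Borel coefficients are integrable against the curve. It states that such a curve is the family of marginals of a continuous solution of the corresponding martingale problem.

Apply it to the constant curve $\mu_\eta$, with coefficients set to zero off $D$. The resulting process stays in $K$ by continuity, and it satisfies (8) by (23). It is therefore a solution of (7). By uniqueness in law, $\mu_\eta\mathsf P_t=\mu_\eta$.

*Uniqueness.* By (8), a nonzero finite invariant measure gives no mass to the edge. On the connected set $D$, the generator is smooth and elliptic, so the process killed at the edge has a strictly positive transition density. Every such invariant measure thus charges every subset of $D$ of positive volume.

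If there were two distinct invariant probability measures, the positive and negative parts of their difference would be nonzero, invariant and mutually singular. This contradicts the preceding paragraph.

*(b)* Suppose that $\nu_T\to\nu$ vaguely along a sequence. Let $f\ge0$ be continuous with compact support. Extend $\mathsf P_tf$ from $K$ to a continuous function $F\ge0$ on $\mathbb R^p$, and fix $a>0$.

By (21) and compactness, there is a bounded neighbourhood $O$ of $K$ on which $\mathbb E_xf(x_{\lfloor t/\varepsilon\rfloor})\ge F(x)-a$ for all small $T$. Let $\psi:\mathbb R^p\to[0,1]$ be continuous, supported in $O$ and equal to one on $K$. Stationarity gives
$$\int f\,d\nu_T\ge\int\psi F\,d\nu_T-a.$$
Letting $T\to0$ and then $a\to0$ yields $\nu\ge(\nu|_K)\mathsf P_t$. The measure on the right is carried by $K$ and has mass $\nu(K)$, so it equals $\nu|_K$. Thus $\nu|_K$ is invariant, and (a) applies.

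*(c)* Take $\delta$ as in Appendix C, or smaller. For fixed $T$, the probability of a restart is bounded below on $U$. By Doeblin's theorem, the chain has a unique stationary law $\nu_T$.

Let $n=\lfloor1/\varepsilon\rfloor$ and $0<a<\delta$. Splitting a stationary trajectory at its first restart gives
$$\nu_T\{\operatorname{dist}(\cdot,K)\ge a\}\le\frac1n\sup_{x\in U}\mathbb E_x\#\{k<n\wedge\tau:\operatorname{dist}(x_k,K)\ge a\}+\mathbb P_{\theta_*}\Big(\max_{k\le n}\operatorname{dist}(x_k,K)\ge a\Big),$$
where the right side refers to the chain without restarts. Both terms tend to zero, by Lemmas C.1 and C.2. Every limit point of $\nu_T$ is therefore a probability measure on $K$.

By Lemma C.2, (21) also holds for the restarted chain. The proof of (b) then identifies every limit point as $\mu_\eta$. ∎

**Proof of Corollary 5.3.** Since $\Omega$ is supported on the normal space, $P\sigma=0$ and $D^2\pi[\Omega]=0$. So (7) has no noise, and pathwise uniqueness makes its solution deterministic. Equation (6) gives $\Sigma=\eta s^2Q(2I-\eta H)^{-1}$. By (22), equation (7) is then the stated gradient flow on $D$.

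The potential of this flow tends to $+\infty$ at the edge and does not increase along trajectories. A solution that is in $D$ at one time therefore remains in $D$ afterwards. By (8), the solution is in $D$ at arbitrarily small positive times, and hence for all $t>0$. ∎
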